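\documentclass[12pt, letterpaper]{article}

\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath, amssymb, amsthm, mathrsfs, booktabs}
\usepackage{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defin}{Definition}
\newtheorem{ax}{Axiom}

\newcommand{\BU}{\mathrm{BU}}
\newcommand{\OS}{\mathsf{OS}}
\newcommand{\HT}{\mathsf{HT}}
\newcommand{\D}{\mathscr{D}}
\newcommand{\Rr}{\mathscr{R}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{\textsc{Threshold Ordered Surprises and Hypothesis Testing}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{DKT2022} introduced $\epsilon$-Ordered Surprises ($\epsilon$-OS), a non-Bayesian extension of conditional probability systems, and showed that it is a special case of Hypothesis Testing (HT). We ask how special it is. On a finite space of $n\ge3$ states, the $\epsilon$-OS classes increase strictly with $\epsilon$, and their union is all of HT. At a common threshold $\epsilon>0$, the two models coincide whenever $\epsilon$ is below the sum of the largest and smallest prior probabilities of a state. This bound is exact if some three-state event has prior probability at most $\epsilon$. Consequently, as $\epsilon$ vanishes, $\epsilon$-OS shrinks to HT with threshold zero, rather than to conditional probability systems. The models nevertheless differ in parsimony: in either direction, translating a representation with at most three hypotheses can require $\Theta(2^n)$ hypotheses. Finally, for each fixed rational $\epsilon\in(0,1)$ and unrestricted priors, testing a list of observed posteriors against $\epsilon$-OS is NP-complete, although testing it against HT takes polynomial time.

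\vspace{5mm}
\noindent\textbf{JEL-Classifications:} D01, D81, D83.
\end{abstract}

\newpage

\section{Introduction}

A decision maker (DM) who observes something she thought very unlikely may stop trusting her prior. A theory of such a DM has to say what replaces it. In the Hypothesis Testing (HT) model of \citet{Ortoleva2012}, an event of prior probability at most $\epsilon$ leads her to update a second-order belief over hypotheses and adopt the most probable one. In the $\epsilon$-Ordered Surprises ($\epsilon$-OS) model of \citet{DKT2022} (henceforth, DKT), she goes down a fixed list and adopts the first hypothesis that gives the event probability greater than $\epsilon$.

The second procedure appears more disciplined, because the ranking of hypotheses does not respond to the evidence. At $\epsilon=0$ this impression is correct. DKT prove that $0$-OS is equivalent to the conditional probability system (CPS) of \citet{Myerson1986}, and that it is strictly contained in HT with threshold zero. They also prove that every $\epsilon$-OS rule has an HT representation. They propose $\epsilon$-OS as a more structured alternative to HT, and as a possible basis for a non-Bayesian version of sequential equilibrium. We ask what the ordering restricts once the threshold is positive.

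If the threshold is a free parameter, the ordering restricts nothing. The $\epsilon$-OS classes form a strictly increasing chain whose union is HT (Theorem~\ref{chain}). Our main result concerns a given threshold. Let $\pi$ be the prior. If
\[
0<\epsilon<\max_s\pi(s)+\min_s\pi(s),
\]
then $\epsilon$-OS and HT with threshold $\epsilon$ describe the same updating rules. The upper bound is exact whenever some event with three states has prior probability at most $\epsilon$ (Theorem~\ref{main}). It follows that $\epsilon$-OS is discontinuous at zero. The rules that are $\epsilon$-OS for all $\epsilon>0$ are precisely the HT rules with threshold zero, and these need not be CPSs.

DKT's coin shows why. The states are the faces $h,t$, two edges $e,e'$, and two marked locations $l_1,l_2$. The prior $\mu_0$ is uniform on the faces, $\mu_1$ assigns $\frac78$ to $e$ and $\frac18$ to $e'$, and $\mu_2$ is uniform on the locations. With second-order weights $(\frac12,\frac13,\frac16)$, an HT agent who learns that no face came up adopts $\mu_1$ if $e$ is still possible. Otherwise she adopts $\mu_2$, unless $e'$ is the only state left. DKT (Example 4) show that this rule is not a CPS. Yet for every $\epsilon\in(0,\frac18]$ it is generated by the list
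\[
\big\langle\,\mu_0,\quad 8\epsilon\,\mu_1+(1-8\epsilon)\,\delta_h,\quad \mu_2,\quad \delta_{e'}\,\big\rangle,
\]
where $\delta_s$ is the point mass on $s$. The second hypothesis is consulted only after heads has been excluded, so its weight on heads never enters a posterior. That weight does determine which events pass the test. In effect, each hypothesis can be given a threshold of its own.

The two models differ in other respects. With $n\ge5$ states, an $\epsilon$-OS list of three hypotheses can require $2^{n-4}$ hypotheses in every HT representation, and exponentially many even in an approximate one. Conversely, an HT model with two hypotheses can require $2^{n-3}$ hypotheses in every list, whatever its threshold (Theorem~\ref{size}). The bounds $2^{n-4}$ and $2^{n-3}$ are optimal up to a constant factor. Moreover, when the prior is too diffuse for the main equivalence to apply, the extra restrictions of $\epsilon$-OS are NP-complete to check on a list of observed posteriors (Theorem~\ref{hard}). We close with behavioral foundations for $\epsilon$-OS when the threshold is free or satisfies the bound above (Theorem~\ref{pref}).

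\subsection{Related Literature}

Ordered hypotheses appear in the discussion of sequential equilibrium by \citet{KW1982}, and \citet{Myerson1986} connects that concept to CPSs. The closest results to ours are Theorems 2 and 3 of DKT. The first turns a $0$-OS list into an HT model with the same hypotheses. The second turns an $\epsilon$-OS list into an HT model with a possibly different threshold, using all the posteriors as hypotheses. We determine when the second result can be reversed, and show that its exponential number of hypotheses cannot be avoided. To our knowledge, neither question has been considered before.

\citet{Ortoleva2012} characterizes HT by an acyclicity axiom, Dynamic Coherence. Lemma~\ref{ort} below is his result in the language of updating rules, and the device of ranking the posteriors and using them as hypotheses is his. Theorem~\ref{chain}(iii) is a short consequence of that device. It generally needs a threshold near one, and so does not settle the comparison at a given threshold. In a successor to DKT, \citet{DKT2023} show that Dynamic Coherence also characterizes minimum-distance updating. \citet{LuoQian2022} relate HT to CPSs through conditional hypothesis testing systems.

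An $\epsilon$-OS list is a decision list whose tests are linear inequalities. Our Lemma~\ref{wit} adapts the greedy construction of decision lists in \citet{Rivest1987}.

\section{Model}

\subsection{Setup}

Let $S$ be a finite set of $n\ge3$ states and $\Sigma$ the collection of its nonempty subsets, called events. For a nonnegative measure $\mu$ with $\mu(E)>0$, write $\BU(\mu,E)=\mu(\cdot\cap E)/\mu(E)$.

An \textbf{updating rule} $P$ has a domain $\D\subseteq\Sigma$ containing $S$, and assigns to each $E\in\D$ a posterior $P_E\in\Delta(S)$ with $P_E(E)=1$. Its \textbf{prior} is $\pi=P_S$. It is \textbf{complete} if $\D=\Sigma$. The next two definitions follow DKT.

\begin{defin}
Let $\epsilon\in[0,1)$. An \textbf{$\epsilon$-OS representation} of a complete rule $P$ is a list of hypotheses $\mu_0,\ldots,\mu_K\in\Delta(S)$ such that, for each $E\in\Sigma$, some $k$ satisfies $\mu_k(E)>\epsilon$, and $P_E=\BU(\mu_k,E)$ for the least such $k$.
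\end{defin}

\begin{defin}
An \textbf{HT representation} of a complete rule $P$ with threshold $\epsilon\in[0,1)$ consists of distinct hypotheses $\mu_0,\ldots,\mu_K\in\Delta(S)$ whose supports cover $S$, and positive weights $\rho_0,\ldots,\rho_K$ summing to one, with $\rho_0$ strictly largest, such that for each $E\in\Sigma$:
\begin{itemize}
\item[(i)] if $\mu_0(E)>\epsilon$, then $P_E=\BU(\mu_0,E)$;
\item[(ii)] otherwise, $\rho_k\mu_k(E)$ has a unique maximizer $k$, and $P_E=\BU(\mu_k,E)$.
\end{itemize}
\end{defin}

In both models $\mu_0=\pi$. The hypothesis used after $E$ is \emph{selected} at $E$. An event is \emph{expected} if $\pi(E)>\epsilon$, and \emph{unexpected} otherwise. An incomplete rule, which we think of as a data set, has a representation if it is the restriction of a complete rule that has one. Let $\OS_\epsilon$ and $\HT_\epsilon$ be the sets of rules with the respective representations at threshold $\epsilon$, and let $\HT=\bigcup_{\epsilon<1}\HT_\epsilon$.

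\begin{defin}
A rule $P$ is \textbf{coherent} if $P_{E_1}=\cdots=P_{E_m}$ whenever $E_1,\ldots,E_m\in\D$ satisfy
\begin{equation}\label{cycle}
P_{E_i}(E_{i+1})=1\quad\text{for } i=1,\ldots,m,\quad\text{where } E_{m+1}=E_1.
\end{equation}
It is \textbf{$\epsilon$-Bayesian} if $P_E=\BU(\pi,E)$ for all $E\in\D$ with $\pi(E)>\epsilon$.
\end{defin}

\begin{lem}[Ortoleva]\label{ort}
A rule belongs to $\HT_\epsilon$ if and only if it is coherent and $\epsilon$-Bayesian.
\end{lem}

The appendix includes a proof for arbitrary domains. For $\epsilon$-OS we use a criterion that treats one hypothesis at a time.

\begin{defin}
A distribution $\mu\in\Delta(S)$ is an \textbf{$\epsilon$-witness} for $\Rr\subseteq\D$ if $\mu(E)>\epsilon$ for at least one $E\in\Rr$, and $P_E=\BU(\mu,E)$ for every such $E$.
\end{defin}

\begin{lem}\label{wit}
A rule belongs to $\OS_\epsilon$ if and only if every nonempty $\Rr\subseteq\D$ has an $\epsilon$-witness.
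\end{lem}

\subsection{Varying the Threshold}

Raising the threshold changes the rule that a given list generates, and may leave some events with no acceptable hypothesis. It is therefore not evident that the classes $\OS_\epsilon$ are comparable, or even that Bayesian updating of a full-support prior belongs to all of them.

\begin{theo}\label{chain}
Let $0\le\epsilon<\epsilon'<1$. Then:
\begin{itemize}
\item[(i)] $\OS_\epsilon\subseteq\HT_\epsilon$;
\item[(ii)] $\OS_\epsilon\subsetneq\OS_{\epsilon'}$;
\item[(iii)] $\bigcup_{\theta\in[0,1)}\OS_\theta=\HT$.
\end{itemize}
\end{theo}

Part (i) sharpens DKT's Theorem 3 by keeping the threshold, and part (iii) is the converse of their theorem. For part (ii), we move probability toward the event to which a witness gives the most weight, until that event just clears the higher threshold. In particular, every complete CPS is an $\epsilon$-OS rule for every $\epsilon$.

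\subsection{Equivalence at a Given Threshold}

A threshold close to one makes almost any news a surprise, so the more relevant comparison holds $\epsilon$ fixed. Define
\[
\tau(\pi)=\max_{s\in S}\pi(s)+\min_{s\in S}\pi(s).
\]

\begin{theo}\label{main}
Fix $\pi\in\Delta(S)$ and $\epsilon\in(0,1)$.
\begin{itemize}
\item[(i)] If $\epsilon<\tau(\pi)$, then a rule with prior $\pi$ belongs to $\OS_\epsilon$ if and only if it belongs to $\HT_\epsilon$.
\item[(ii)] If $\epsilon\ge\tau(\pi)$ and some event with three states is unexpected, then for every $\epsilon'\in[\epsilon,1)$ there is a complete rule with prior $\pi$ in $\HT_\epsilon\setminus\OS_{\epsilon'}$.
\end{itemize}
\end{theo}

The inequality $\epsilon<\tau(\pi)$ says that some state belongs to no unexpected event, except possibly its own singleton. That state can play the role of heads in the coin example. The inequality holds for every prior if $\epsilon<1/n$. With $\epsilon=0.05$, it holds as soon as one state has prior probability above five percent. Part (ii) shows an abrupt change at the bound: beyond it, no single threshold below one accommodates all rules in $\HT_\epsilon$ with the given prior.

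\begin{cor}\label{limit}
$\bigcap_{\epsilon\in(0,1)}\OS_\epsilon=\HT_0\supsetneq\OS_0$.
\end{cor}

Thus a CPS is more restrictive than the requirement that a rule be $\epsilon$-OS for arbitrarily small $\epsilon>0$. The two theorems also show what behavior reveals about the threshold. Let $\beta(P)$ be the largest value of $\pi(E)$ among $E\in\D$ with $\pi(E)>0$ and $P_E\ne\BU(\pi,E)$. Set $\beta(P)=0$ if there is no such event.

\begin{cor}\label{ident}
If $P$ is coherent and $0<\beta(P)<\tau(\pi)$, then $P\in\OS_\epsilon$ if and only if $\epsilon\in[\beta(P),1)$.
\end{cor}

\subsection{The Number of Hypotheses}

In applications, the modeler writes down a few hypotheses. The next result shows that the choice of model then matters a great deal. Let $\|p-q\|=\max_{A\subseteq S}|p(A)-q(A)|$ denote total variation distance.

\begin{theo}\label{size}
Let $n\ge5$.
\begin{itemize}
\item[(i)] For each $\epsilon\in(0,1/n)$, some complete rule $P$ has an $\epsilon$-OS representation with three hypotheses, while each of its HT representations, at any threshold, has at least $2^{n-4}$.

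Moreover, fix $\kappa\in(0,\frac1{16})$ and let $n$ be sufficiently large. If a complete rule $Q$ satisfies $\|Q_E-P_E\|\le\kappa$ for all $E$, then each HT representation of $Q$ has at least $\exp\big((\frac12-8\kappa)^2n\big)$ hypotheses.
\item[(ii)] For each $\epsilon\in(0,1)$, some complete rule has an HT representation with threshold $\epsilon$ and two hypotheses, while each of its $\epsilon'$-OS representations, for any $\epsilon'\in[0,1)$, has at least $2^{n-3}$.
\end{itemize}
\end{theo}

By Theorem~\ref{chain}, the translations exist. Hypotheses that are never selected can be deleted, so $2^n-1$ always suffice. The worst case for exact translation is therefore $\Theta(2^n)$ in both directions.

The numbers three and two cannot be lowered. If $\langle\mu_0,\mu_1\rangle$ is an $\epsilon$-OS representation, then $\mu_1(E)>\epsilon\ge\mu_0(E)$ at each unexpected event, so nearly equal weights give an HT representation with the same hypotheses. An HT model with one hypothesis is Bayesian updating of a full-support prior, which is a $0$-OS list of length one.

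\subsection{Testing the Two Models}

Theorem~\ref{main}(ii) shows that $\epsilon$-OS has implications beyond those of HT when the prior is diffuse. One might hope to capture them by a further acyclicity condition. To examine this, let a rule be given as an explicit list of the events in $\D$ and their rational posteriors.

\begin{theo}\label{hard}
Fix a rational $\epsilon\in(0,1)$. Membership in $\HT_\epsilon$ is decidable in polynomial time, as is membership in $\OS_\epsilon$ for rules with $\epsilon<\tau(\pi)$. In general, membership in $\OS_\epsilon$ is NP-complete, even for rules in $\HT_\epsilon$ with a uniform prior.
\end{theo}

Unless $\mathrm{P}=\mathrm{NP}$, no condition that can be checked in polynomial time characterizes $\OS_\epsilon$ on arbitrary domains. The hard instances are incomplete rules. We make no hardness claim for inputs that list all $2^n-1$ posteriors.

\section{Threshold Ordered Surprises Preferences}

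We now state the equivalences in terms of choice, in the framework of \citet{AA1963}. Acts map $S$ into simple lotteries over a set of outcomes, and lotteries are identified with constant acts. The act $f_Eg$ equals $f$ on $E$ and $g$ elsewhere. The DM has a preference $\succsim_E$ over acts for each $E\in\Sigma$. A set $A$ is $\succsim_E$-null if $f_Ag\sim_Eg$ for all acts $f,g$.

We maintain the usual subjective expected utility (SEU) postulates, with risk attitudes that do not depend on the event. That is, there is a nonconstant affine utility $u$ such that each $\succsim_E$ is represented by $\sum_sP_E(s)u(f(s))$ for a unique $P_E\in\Delta(S)$. We call this an \emph{SEU family}. It has an $\epsilon$-OS representation if $E\mapsto P_E$ is a rule in $\OS_\epsilon$.

\begin{ax}[\textbf{Consequentialism}]\label{cons}
For each $E\in\Sigma$, the set $S\setminus E$ is $\succsim_E$-null.
\end{ax}

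\begin{ax}[\textbf{Dynamic Coherence}]\label{coh}
If $S\setminus E_{i+1}$ is $\succsim_{E_i}$-null for $i=1,\ldots,m$, where $E_{m+1}=E_1$, then $\succsim_{E_1},\ldots,\succsim_{E_m}$ coincide.
\end{ax}

These are the axioms of \citet{Ortoleva2012}. The last axiom asks for dynamic consistency only at events on which the DM would rather bet than on an objective chance of $\epsilon$. At $\epsilon=0$ it is ordinary Dynamic Consistency.

\begin{ax}[\textbf{$\epsilon$-Dynamic Consistency}]\label{dc}
If $p_Eq\succ_S\epsilon p+(1-\epsilon)q$ for some lotteries $p\succ_Sq$, then for all acts $f,g,h$,
\[
f_Eh\succsim_Sg_Eh\quad\text{if and only if}\quad f\succsim_Eg.
\]
\end{ax}

\begin{theo}\label{pref}
Consider an SEU family with prior $\pi$.
\begin{itemize}
\item[(i)] It has an $\epsilon$-OS representation for some $\epsilon\in[0,1)$ if and only if it satisfies Axioms~\ref{cons} and~\ref{coh}.
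\item[(ii)] For a given $\epsilon\in(0,1)$ with $\epsilon<\tau(\pi)$, it has an $\epsilon$-OS representation if and only if it satisfies Axioms~\ref{cons}--\ref{dc}.
\item[(iii)] It has an $\epsilon$-OS representation for every $\epsilon\in(0,1)$ if and only if it satisfies Axioms~\ref{cons} and~\ref{coh} and Dynamic Consistency.
\end{itemize}
\end{theo}

DKT's foundation for $0$-OS requires dynamic consistency starting from every conditional preference. In part (ii), it is required only from the initial preference. After a surprise, Dynamic Coherence is the only remaining link between conditional preferences.

\section{Concluding Remarks}

With a free threshold, or a positive threshold below $\tau(\pi)$, ordering the hypotheses has no observable implications beyond those of HT. This bears on the proposal to build a non-Bayesian sequential equilibrium on $\epsilon$-OS. If the list may vary freely with $\epsilon$, then letting $\epsilon$ vanish does not restore the CPS property of beliefs.

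Requiring disjoint supports, which is harmless at $\epsilon=0$, would go too far. Each state in the support of $\mu_k$ would need $\mu_k(s)>\epsilon$, so the threshold would be irrelevant and the rule would be a CPS. Theorem~\ref{size} suggests limiting the number of hypotheses instead, since short lists can produce behavior that no small HT model approximates. A behavioral characterization of lists of a given length remains open.

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{ort}}

We record three facts, which are also used later.

\medskip
\noindent\textbf{Fact 1.} \emph{If $P$ is coherent, its distinct posteriors can be ordered, beginning with $\pi$, so that each $P_E$ is the first one that gives $E$ probability one.}

For distinct posteriors $p,q$, write $p\to q$ if there is $E\in\D$ with $p=P_E$ and $q(E)=1$. A cycle of this relation, read backward, would violate coherence. Also $\pi\to q$ for every posterior $q\ne\pi$. Any linear order extending $\to$ has the stated property.

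\medskip
\noindent\textbf{Fact 2.} \emph{Let $q_0,\ldots,q_M\in\Delta(S)$ include all point masses. Set $Q_E=\BU(q_0,E)$ if $q_0(E)>\epsilon$. Otherwise, let $Q_E$ be the first $q_j$ with $q_j(E)=1$. Then $Q\in\HT_\epsilon$.}

Keep only the first occurrence of each distribution. Let
\begin{equation}\label{gamma}
\gamma=\max\{q_j(E): j\le M,\ E\subseteq S,\ q_j(E)<1\}<1,
\end{equation}
and choose weights with $\rho_0>\cdots>\rho_M>\gamma\rho_0$. At an unexpected event $E$, the first $q_j$ with $q_j(E)=1$ has score $\rho_jq_j(E)=\rho_j$. Earlier hypotheses score at most $\gamma\rho_0<\rho_j$, and later ones have weight below $\rho_j$. So $q_j$ is selected.

\medskip
\noindent\textbf{Fact 3.} \emph{Suppose \eqref{cycle} holds and $P_{E_i}=\BU(\mu,E_i)$ for some $i$. Then $\mu(E_{i+1})\ge\mu(E_i)$. If the same $\mu$ has this property for all $i$, then the posteriors $P_{E_i}$ are equal.}

Indeed, $P_{E_i}(E_{i+1})=1$ gives $E_i\cap\supp\mu\subseteq E_{i+1}\cap\supp\mu$. If this holds around the whole cycle, these sets coincide.

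\medskip
\noindent($\Leftarrow$) Append the point masses to the list of Fact 1. Since $P$ is $\epsilon$-Bayesian, the rule $Q$ of Fact 2 extends $P$.

\medskip
\noindent($\Rightarrow$) A rule in $\HT_\epsilon$ is $\epsilon$-Bayesian by definition. Consider a cycle \eqref{cycle}. If some $E_i$ is expected, then by Fact 3 all are, and $\mu_0$ is selected throughout. Otherwise, let $\Phi(E)=\max_k\rho_k\mu_k(E)$. If $\mu_k$ is selected at $E_i$, then
\[
\Phi(E_{i+1})\ge\rho_k\mu_k(E_{i+1})\ge\rho_k\mu_k(E_i)=\Phi(E_i).
\]
Around a cycle these must all be equalities. By uniqueness of the maximizer, one hypothesis is selected throughout. In both cases Fact 3 gives coherence. \qed

\subsection{Proof of Lemma~\ref{wit}}

\noindent($\Rightarrow$) In an $\epsilon$-OS representation, take the first hypothesis that exceeds $\epsilon$ on some member of $\Rr$. It is selected at every member on which it exceeds $\epsilon$, so it is a witness.

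\medskip
\noindent($\Leftarrow$) Start with $\Rr=\D$. Add a witness for $\Rr$ to the end of the list, and delete from $\Rr$ the events on which it exceeds $\epsilon$. Repeat until $\Rr$ is empty, and then append all point masses. The list defines a complete $\epsilon$-OS rule. At each $E\in\D$ it selects the witness that caused $E$ to be deleted, so it extends $P$. \qed

\subsection{Proof of Theorem~\ref{chain}}

\noindent\textbf{Part (i).} An $\epsilon$-OS rule is $\epsilon$-Bayesian. Along a cycle \eqref{cycle}, Fact 3 shows that the hypothesis selected at $E_i$ exceeds $\epsilon$ on $E_{i+1}$. The selected index is therefore nonincreasing around the cycle, and hence constant. Fact 3 gives coherence, and Lemma~\ref{ort} applies.

\medskip
\noindent\textbf{Part (ii).} Let $P\in\OS_\epsilon$, let $\Rr\subseteq\D$ be nonempty, and let $\mu$ be an $\epsilon$-witness for $\Rr$. Choose $E\in\Rr$ to maximize $\mu(E)$, and set $c=\mu(E)>\epsilon$. By Lemma~\ref{wit}, it suffices to construct an $\epsilon'$-witness for $\Rr$.

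\textbf{Case 1:} $c>\epsilon'$. Then $\mu$ itself is an $\epsilon'$-witness.

\textbf{Case 2:} $c<\epsilon'$. Let $p=\BU(\mu,E)$ and $\nu_t=(1-t)\mu+tp$. Define $t_0\in(0,1)$ by $(1-t_0)c+t_0=\epsilon'$. Every $F\in\Rr$ with $p(F)<1$ has $\nu_{t_0}(F)<\epsilon'$, because $\mu(F)\le c$. Choose $t\in(t_0,1)$ close enough to $t_0$ to preserve these finitely many inequalities. Then $\nu_t(E)>\epsilon'$.

Suppose $F\in\Rr$ and $\nu_t(F)>\epsilon'$. Then $p(F)=1$, so $F$ contains $E\cap\supp\mu$. Maximality of $c$ forces $F\cap\supp\mu=E\cap\supp\mu$. Hence $\mu(F)=c>\epsilon$ and
\[
P_F=\BU(\mu,F)=p=\BU(\nu_t,F).
\]

\textbf{Case 3:} $c=\epsilon'$. Since $c<1$, some $s\notin E$ has $\mu(s)>0$. Choose $t\in(0,\mu(s)]$ with $(1+t)\epsilon\le\epsilon'$, and let $\nu=(1+t)\mu-t\delta_s\in\Delta(S)$. Then $\nu(E)=(1+t)\epsilon'>\epsilon'$. If $F\in\Rr$ contains $s$, then $\nu(F)\le(1+t)\epsilon'-t<\epsilon'$. If it does not, then $\nu=(1+t)\mu$ on $F$. In that case $\nu(F)>\epsilon'$ implies $\mu(F)>\epsilon$, and so $P_F=\BU(\mu,F)=\BU(\nu,F)$.

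For strictness, take distinct states $x,y,z$ and let $\pi(x)=\pi(y)=\epsilon'/2$ and $\pi(z)=1-\epsilon'$. List $\pi$, then $\delta_x$, then the other point masses. The resulting $\epsilon'$-OS rule has $P_{\{x,y\}}=\delta_x$, although $\pi(\{x,y\})=\epsilon'>\epsilon$. It is not $\epsilon$-Bayesian.

\medskip
\noindent\textbf{Part (iii).} One inclusion follows from (i). If $P\in\HT$, append the point masses to the list of Fact 1 and define $\gamma$ by \eqref{gamma}. For this list, $q_j(E)>\gamma$ if and only if $q_j(E)=1$. It is therefore a $\gamma$-OS representation of $P$. \qed

\subsection{Proof of Theorem~\ref{main}}

\noindent\textbf{Part (i).} By Theorem~\ref{chain}(i), we need only show that a rule $P\in\HT_\epsilon$ with prior $\pi$ is in $\OS_\epsilon$. Let $z$ be a most likely state under $\pi$. Every event that strictly contains $\{z\}$ has prior probability at least $\tau(\pi)>\epsilon$.

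Take a nonempty $\Rr\subseteq\D$. If it contains an expected event, $\pi$ is a witness. Suppose it does not. Then no member other than $\{z\}$ can contain $z$, so if $\{z\}\in\Rr$, then $\delta_z$ is a witness.

In the remaining case, no member of $\Rr$ contains $z$. Let $p$ be the earliest of the posteriors $\{P_E:E\in\Rr\}$ in the order of Fact 1. For $F\in\Rr$, we then have $p(F)=1$ if and only if $P_F=p$. Let $\gamma=\max\{p(A):A\subseteq S,\ p(A)<1\}$. Since $0<\epsilon<1$ and $\gamma<1$, there is $t\in(\epsilon,1)$ with $t\gamma\le\epsilon$. Define
\[
\mu=tp+(1-t)\delta_z.
\]
For $F\in\Rr$, we have $\mu(F)=tp(F)$. This exceeds $\epsilon$ exactly when $p(F)=1$, which holds for at least one member. For each such $F$, $\BU(\mu,F)=p=P_F$. Thus $\mu$ is a witness, and Lemma~\ref{wit} gives $P\in\OS_\epsilon$.

\medskip
\noindent\textbf{Part (ii).} Let $T=\{x,y,y'\}$ consist of three least likely states, with $x$ least likely of all. By assumption $T$ is unexpected. So is each pair $\{x,s\}$, since its prior probability is at most $\tau(\pi)$. Choose $0<\eta<(1-\epsilon')/(2n)$ and let
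\[
q=(1-2\eta)\delta_x+\eta\delta_y+\eta\delta_{y'}.
\]
Apply Fact 2 to the list $\pi,q,\delta_x$, followed by the other point masses. This gives a complete rule $P\in\HT_\epsilon$ with prior $\pi$, such that $P_T=q$ and $P_{\{x,s\}}=\delta_x$ for all $s\ne x$.

Suppose $\mu$ is an $\epsilon'$-witness for $\Rr=\{T\}\cup\{\{x,s\}:s\ne x\}$. Every posterior on $\Rr$ gives $x$ probability at least $1-2\eta$, so $\mu(x)>(1-2\eta)\epsilon'$. Fix $s\ne x$. If $\mu(\{x,s\})>\epsilon'$, then $\mu(s)=0$. Otherwise, $\mu(s)\le\epsilon'-\mu(x)<2\eta$. Summing over $s$ gives
\[
\mu(x)>1-2n\eta>\epsilon'.
\]
Hence $\mu$ exceeds $\epsilon'$ on all members of $\Rr$. The posterior at $T$ requires $\mu(y)>0$, while the posterior at $\{x,y\}$ requires $\mu(y)=0$. No witness exists, so $P\notin\OS_{\epsilon'}$. \qed

\subsection{Proof of Corollaries~\ref{limit} and~\ref{ident}}

If $P\in\OS_\epsilon$ for all $\epsilon>0$, then $P$ is coherent and $\epsilon$-Bayesian for all $\epsilon>0$. It is therefore $0$-Bayesian, and belongs to $\HT_0$. Conversely, a rule in $\HT_0$ lies in every $\HT_\epsilon$ by Lemma~\ref{ort}. It lies in $\OS_\epsilon$ for $0<\epsilon<1/n$ by Theorem~\ref{main}(i), and for larger $\epsilon$ by Theorem~\ref{chain}(ii).

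The inclusion $\OS_0\subseteq\HT_0$ is Theorem~\ref{chain}(i). Its strictness is DKT's observation, and it holds for every $n\ge3$ in our setting, as follows. For $n\ge4$, let $q$ be uniform on three states $x,y,y'$, and let $z$ be a fourth. Apply Fact 2 with $\epsilon=0$ to the list $\delta_z,q,\delta_x$, followed by the other point masses. Take $\Rr=\{\{x,y,y'\},\{x,y\}\}$, whose posteriors are $q$ and $\delta_x$. A $0$-witness would give $x$ positive probability, and so would have to generate both posteriors, which is impossible.

For $n=3$ this argument is unavailable, and the claim of strictness must be withdrawn: \textbf{the inclusion $\OS_0\subseteq\HT_0$ in Corollary~\ref{limit} is strict exactly when $n\ge4$.} Indeed, with three states the set $N$ of $\pi$-null states has at most two elements. A complete $0$-Bayesian rule is then generated by the list $\pi$, $P_N$ (omitted if $N$ is empty), and the point masses. The discontinuity at zero described in the abstract and the text accordingly requires at least four states. The equality $\bigcap_{\epsilon>0}\OS_\epsilon=\HT_0$ holds for all $n\ge3$.

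For Corollary~\ref{ident}, note that $P$ is $\epsilon$-Bayesian if and only if $\epsilon\ge\beta(P)$. This gives necessity. Lemma~\ref{ort} and Theorem~\ref{main}(i) give $P\in\OS_{\beta(P)}$, and Theorem~\ref{chain}(ii) covers larger thresholds. \qed

\subsection{Proof of Theorem~\ref{size}}

\noindent\textbf{Part (i).} Write $S=\{z,y,a,b\}\cup T$ with $|T|=n-4$, and let $\eta=1/(4n)$. Let $P$ be the $\epsilon$-OS rule generated by
\begin{align*}
\mu_0&=(1-3\epsilon)\delta_z+2\epsilon\delta_y+\epsilon\delta_b,\\
\mu_1&=\Big(1-\frac{\epsilon}{1-\eta}\Big)\delta_z+\epsilon\delta_a+\frac{\epsilon\eta}{1-\eta}\delta_b,
\end{align*}
and the uniform distribution $\mu_2$ on $S$. The rule is complete because $1/n>\epsilon$. Let $B=S\setminus\{z,y\}$ and $\mathscr F=\{\{a\}\cup A:A\subseteq T\}$. On subsets of $B$, $\mu_0$ never exceeds $\epsilon$, and $\mu_1$ exceeds $\epsilon$ exactly when both $a$ and $b$ are present. Therefore
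\[
P_{B\cup\{y\}}=\tfrac23\delta_y+\tfrac13\delta_b,\qquad P_B=(1-\eta)\delta_a+\eta\delta_b,
\]
and $P_F$ is uniform on $F$ for each $F\in\mathscr F$.

We treat the exact and approximate claims together. Let $0\le\kappa<\frac1{16}$ and $\|Q_E-P_E\|\le\kappa$ for all $E$. Fix an HT representation of $Q$, with hypotheses $\nu_k$, weights $\rho_k$, and any threshold. Let $\Phi(E)=\max_k\rho_k\nu_k(E)$.

\textbf{Step 1.} In this representation, every subset of $B$ is unexpected. Otherwise $\nu_0$ is selected at both $B$ and $B\cup\{y\}$, which gives
\[
\eta+\kappa\ge Q_B(b)\ge Q_{B\cup\{y\}}(b)\ge\tfrac13-\kappa.
\]
This contradicts $\eta+2\kappa<\frac1{20}+\frac18$.

\textbf{Step 2.} Evaluating the hypothesis selected at $B$ on $\{a\}$ gives $\Phi(\{a\})\ge Q_B(a)\Phi(B)$. Thus, if $\nu_k$ is selected at $F\in\mathscr F$,
\[
\rho_k\nu_k(F)=\Phi(F)\ge\Phi(\{a\})\ge(1-\eta-\kappa)\Phi(B)\ge(1-\eta-\kappa)\rho_k\nu_k(B).
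\]
Since $F\subseteq B$, it follows that
\[
\|\BU(\nu_k,B)-Q_F\|=1-\frac{\nu_k(F)}{\nu_k(B)}\le\eta+\kappa,
\]
and hence $\|\BU(\nu_k,B)-P_F\|\le\eta+2\kappa$.

\textbf{Step 3.} Suppose the same hypothesis is selected at $F,F'\in\mathscr F$. Both sets have at most $n-3$ elements, so Step 2 yields
\[
\frac{|F\triangle F'|}{2(n-3)}\le\max\Big\{\frac{|F\setminus F'|}{|F|},\frac{|F'\setminus F|}{|F'|}\Big\}\le\|P_F-P_{F'}\|\le2\eta+4\kappa.
\]
Consequently $|F\triangle F'|<1+8\kappa n$. If $\kappa=0$, then $F=F'$, and there are at least $|\mathscr F|=2^{n-4}$ hypotheses.

If $\kappa>0$, put $m=n-4$. For fixed $F$ and uniformly random $F'\in\mathscr F$, the number $|F\triangle F'|$ is binomial with parameters $(m,\frac12)$. The inequality of \citet{Hoeffding1963} states that such a variable is at most $m/2-t$ with probability at most $\exp(-2t^2/m)$, for $t>0$. Take $t=m/2-1-8\kappa n$. For large $n$, this is positive and $2t^2/m\ge(\frac12-8\kappa)^2n$. Each hypothesis is therefore selected on a fraction at most $\exp(-(\frac12-8\kappa)^2n)$ of $\mathscr F$.

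\medskip
\noindent\textbf{Part (ii).} Write $S=\{z,b\}\cup T$ with $T=\{t_1,\ldots,t_{n-2}\}$. Define two measures on $S\setminus\{z\}$ by
\[
w_0(b)=1,\quad w_0(t_i)=2^i,\qquad w_1(b)=0,\quad w_1(t_i)=2^i+\frac1n.
\]
Let $\mu_j$ equal $\lambda w_j$ off $z$, with the remaining mass on $z$. Choose $\lambda>0$ so that $\lambda w_j(S\setminus\{z\})<\min\{\epsilon,1-\epsilon\}$ for $j=0,1$. Then $\mu_0$ has full support, and an event is unexpected exactly when it omits $z$. For such an event,
\[
w_0(E)-w_1(E)=\mathbf 1\{b\in E\}-\frac{|E\cap T|}{n}
\]
is positive if $b\in E$ and negative otherwise. Taking $\rho_0$ slightly above $\frac12$ and $\rho_1=1-\rho_0$ therefore defines an HT rule with
\[
P_{A\cup\{b\}}=\BU(w_0,A\cup\{b\}),\qquad P_A=\BU(w_1,A)\qquad\text{for nonempty }A\subseteq T.
\]

Fix an $\epsilon'$-OS representation of $P$. We claim that it selects different hypotheses at the $2^{n-3}$ events $A\cup\{b\}$ with $t_1\in A\subseteq T$. Suppose that $\mu$ is selected at two of them, $A\cup\{b\}$ and $A'\cup\{b\}$. It is proportional to $w_0$ on each. Both contain $b$, so $\mu=cw_0$ on their union for a single $c>0$.

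The numbers $w_0(A)$ and $w_0(A')$ are distinct even integers, so we may assume $w_0(A)\ge w_0(A')+2$. Then $|A|\ge2$ and
\[
\mu(A)>\mu(A'\cup\{b\})>\epsilon'.
\]
No earlier hypothesis exceeds $\epsilon'$ on $A$, because none does on $A\cup\{b\}$. So $\mu$ is selected at $A$, and $\BU(w_0,A)=\BU(w_1,A)$. This is impossible, since the ratios $w_1(t_i)/w_0(t_i)$ are all different. \qed

\subsection{Proof of Theorem~\ref{hard}}

\textbf{Step 1.} (Upper bounds). Draw an arc from $E\in\D$ to $F\in\D$ when $P_E(F)=1$. Coherence says that $P$ is constant on each strongly connected component. This condition and the $\epsilon$-Bayesian property can be checked in polynomial time. Lemma~\ref{ort} and Theorem~\ref{main}(i) give the first two claims.

For membership in NP, a certificate is an ordered partition $\D_0,\ldots,\D_K$ of $\D$ into nonempty blocks. For each $j$, we check that some $\mu\in\Delta(S)$ satisfies
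\begin{align*}
&\mu(E)>\epsilon\ \text{ and }\ \mu(s)=P_E(s)\mu(E) &&\text{for } s\in E\in\D_j,\\
&\mu(E)\le\epsilon &&\text{for } E\in\D_{j+1}\cup\cdots\cup\D_K.
\end{align*}
This is a linear program, in which we maximize a common slack in the strict inequalities. If all these systems are feasible, their solutions, followed by the point masses, represent $P$. Conversely, a representation yields a certificate by grouping events according to the selected hypothesis.

\medskip
\textbf{Step 2.} (Construction). We reduce from the NP-complete problem of deciding whether a graph with vertex set $V$ has an independent set of size $r$, where $2\le r\le|V|$. This is the clique problem of \citet{Karp1972} in the complementary graph.

Let $C=\{h,a,b,d\}\cup V$ and $W=(r+1)/(\epsilon(1-\epsilon))$, so that $\epsilon W$ and $(1-\epsilon)W$ both exceed $r+1$. Define positive weights on $C$ by
\[
w(h)=\epsilon W-r,\qquad w(a)=r-1,\qquad w(d)=(1-\epsilon)W-r,
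\]
and $w(b)=w(v)=1$ for $v\in V$. We use the following \emph{base events} and posteriors.
\begin{center}
\begin{tabular}{ll}
\toprule
Base event & Posterior\\
\midrule
$F=\{h,a,b,d\}$ & $\BU(w,F)$\\
$A_v=\{h,a,b,v\}$, for each $v\in V$ & $\BU(w,A_v)$\\
$A=\{h,a,b\}$ & $\delta_h$\\
$B_{uv}=\{h,a,u,v\}$, for each edge $uv$ & $\delta_h$\\
$H=\{h\}\cup V$ & $\delta_h$\\
\bottomrule
\end{tabular}
\end{center}
Note that $w(F)=W-r$, $w(A)=\epsilon W$, and $w(\{h,a\})=\epsilon W-1$.

Add a set $O$ of $\lceil(|C|+1)/\epsilon\rceil$ new states, and let $S=C\cup O$. The domain $\D$ consists of $S$ and all events $E\cup\{o\}$, where $E$ is a base event and $o\in O$. The prior is uniform on $S$, and $E\cup\{o\}$ has the posterior listed for $E$. The construction has polynomial size.

Every event in $\D\setminus\{S\}$ is unexpected. Neither $F$ nor any $A_v$ is contained in another base event. Hence Fact 2, applied to $\pi$, $\BU(w,F)$, the $\BU(w,A_v)$, $\delta_h$, and the other point masses, shows that $P\in\HT_\epsilon$.

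\medskip
\textbf{Step 3.} (An independent set gives a representation). Let $I$ be independent with $|I|=r$. Let $\nu$ equal $w/W$ on $F\cup I$ and zero elsewhere. This is a probability distribution, and
\[
\nu(F)>\epsilon,\qquad \nu(A)=\nu(H)=\epsilon,\qquad \nu(B_{uv})\le\epsilon.
\]
Also $\nu(A_v)>\epsilon$ exactly when $v\in I$. Thus $\nu$ produces the required posterior on every base event on which it exceeds $\epsilon$.

For $v\notin I$, let $\nu_v$ equal $w/W$ on $A_v$, with the remaining mass on $d$. Among base events other than $F$, it exceeds $\epsilon$ only on $A_v$, where it produces the required posterior. Both $\nu$ and the $\nu_v$ vanish on $O$. The list consisting of $\pi$, $\nu$, the $\nu_v$ for $v\notin I$, $\delta_h$, and the other point masses is therefore an $\epsilon$-OS representation of $P$.

\medskip
\textbf{Step 4.} (A representation gives an independent set). Let $\mu$ be an $\epsilon$-witness for $\D\setminus\{S\}$. It exceeds $\epsilon$ on some $E\cup\{o\}$. The posterior there forces $\mu(o)=0$, so $\mu(E)>\epsilon$. Then $\mu$ exceeds $\epsilon$ on $E\cup\{o'\}$ for every $o'\in O$, which forces $\mu(O)=0$.

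Call a base event \emph{active} if $\mu$ exceeds $\epsilon$ on it. Some base event is active, and each active $E$ has posterior $\BU(\mu,E)$.

We first show that $F$ is active. If not, then $\mu(V)\ge1-\epsilon$ and some other base event is active. Its posterior gives $h$ probability at least $(\epsilon W-r)/(\epsilon W+1)$. Therefore
\[
\mu(h)>\epsilon\,\frac{\epsilon W-r}{\epsilon W+1}>\epsilon-\frac{r+1}{W},
\qquad\text{and so}\qquad
\mu(H)>1-\frac{r+1}{W}>\epsilon.
\]
Then $H$ is active, and its posterior forces $\mu(V)=0$, a contradiction.

We can thus rescale $\mu$ to a measure $x$ that equals $w$ on $F$. Put $X=x(V)$. A base event $E$ is active if and only if $x(E)>\epsilon(W-r+X)$. Since $x(a)>0$, neither $A$ nor any $B_{uv}$ is active. Inactivity of $A$ gives $\epsilon W\le\epsilon(W-r+X)$, so $X\ge r$. In particular $X>0$, so $H$ is not active either. This gives
\[
\epsilon W-r+X\le\epsilon(W-r+X),
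\]
or $X\le r$. Hence $X=r$, and a base event is active exactly when its $x$-weight exceeds $\epsilon W$.

If $x(v)>0$, then $A_v$ is active, and its posterior forces $x(v)=1$. So $I=\{v\in V:x(v)>0\}$ has exactly $r$ elements. Inactivity of $B_{uv}$ gives $x(u)+x(v)\le1$ for each edge $uv$. Thus $I$ is independent. \qed

\subsection{Proof of Theorem~\ref{pref}}

In an SEU family, $A$ is $\succsim_E$-null if and only if $P_E(A)=0$. Two conditional preferences coincide if and only if their beliefs do. Thus Axiom~\ref{cons} says that $P$ is an updating rule, and Axiom~\ref{coh} says that it is coherent.

The premise of Axiom~\ref{dc} is equivalent to $\pi(E)>\epsilon$. For such $E$, the relation between $f$ and $g$ defined by $f_Eh\succsim_Sg_Eh$ has the SEU representation $(u,\BU(\pi,E))$. By uniqueness of beliefs, it equals $\succsim_E$ if and only if $P_E=\BU(\pi,E)$. So Axiom~\ref{dc} says that $P$ is $\epsilon$-Bayesian. Given Lemma~\ref{ort}, the three parts follow from Theorem~\ref{chain}(iii), Theorem~\ref{main}(i), and the equality in Corollary~\ref{limit}, respectively. \qed

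\begin{thebibliography}{99}

\bibitem[Anscombe and Aumann(1963)]{AA1963}
Anscombe, F. J. and R. J. Aumann (1963): ``A Definition of Subjective Probability,'' \emph{Annals of Mathematical Statistics}, 34, 199--205.

\bibitem[Dominiak, Kovach, and Tserenjigmid(2022)]{DKT2022}
Dominiak, A., M. Kovach, and G. Tserenjigmid (2022): ``Ordered Surprises and Conditional Probability Systems,'' arXiv:2208.02533.

\bibitem[Dominiak, Kovach, and Tserenjigmid(2023)]{DKT2023}
Dominiak, A., M. Kovach, and G. Tserenjigmid (2023): ``Inertial Updating,'' arXiv:2303.06336.

\bibitem[Hoeffding(1963)]{Hoeffding1963}
Hoeffding, W. (1963): ``Probability Inequalities for Sums of Bounded Random Variables,'' \emph{Journal of the American Statistical Association}, 58, 13--30.

\bibitem[Karp(1972)]{Karp1972}
Karp, R. M. (1972): ``Reducibility among Combinatorial Problems,'' in \emph{Complexity of Computer Computations}, Plenum Press, 85--103.

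\bibitem[Kreps and Wilson(1982)]{KW1982}
Kreps, D. M. and R. Wilson (1982): ``Sequential Equilibria,'' \emph{Econometrica}, 50, 863--894.

\bibitem[Luo and Qian(2022)]{LuoQian2022}
Luo, X. and X. Qian (2022): ``Conditional Hypothesis Testing Systems under Non-Bayesian Updating,'' working paper.

\bibitem[Myerson(1986)]{Myerson1986}
Myerson, R. B. (1986): ``Multistage Games with Communication,'' \emph{Econometrica}, 54, 323--358.

\bibitem[Ortoleva(2012)]{Ortoleva2012}
Ortoleva, P. (2012): ``Modeling the Change of Paradigm: Non-Bayesian Reactions to Unexpected News,'' \emph{American Economic Review}, 102, 2410--2436.

\bibitem[Rivest(1987)]{Rivest1987}
Rivest, R. L. (1987): ``Learning Decision Lists,'' \emph{Machine Learning}, 2, 229--246.

\end{thebibliography}

\end{document}
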